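# Characterizing Local Models That Can Be Divorced in Every Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—Divorcing replaces a large conditional probability table (CPT) of a Bayesian network by a chain of small tables. Causal independence models such as noisy-OR can be divorced in any order of their causes. We prove a converse. Suppose that the effect has at most $r$ values and that, in every order of the causes, the CPT is computed exactly by chains of nonnegative $r\times r$ tables. If all entries are at least $\eta>0$, the CPT is exactly a causal independence model with one commutative, associative, possibly noisy operator, whose number of hidden states is bounded in terms of $r$ and $\eta$. With no lower bound on entries, the CPT is uniformly within $\varepsilon$ of a model whose effect depends only on $O_r(\varepsilon^{-3})$ noisy-OR gates and modular counters. For CPTs of bounded variation, including monotone ones, noisy-OR gates suffice and the tables may be signed. No bound depends on the number of causes or on their domain sizes. The first bound is not explicit. (Keywords: Bayesian networks, Causal independence models, Divorcing, Noisy-OR)**

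## I. Introduction

A Bayesian network (BN) [1] has one conditional probability table (CPT) for each effect variable given its causes. Local models avoid the exponential size of these tables. To benefit inference as well as storage, a local model is often *divorced* [2]: its causes are absorbed a few at a time into hidden variables with small domains. Trans-causalization [3] does this exactly for Non-Impeding Noisy-AND Tree (NAT) models [4], which express both reinforcing and undermining interactions.

The divorced segment is triangulated together with the rest of the BN, so the order in which it absorbs the causes matters. The segment of a NAT model must follow its tree of gates. Noisy-OR, noisy-MAX and the noisy adder have no such constraint. In them, each cause makes an independent contribution, and contributions are merged by one commutative and associative operator [5]. We ask which other local models have this freedom.

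Heckerman and Breese [6] distinguished models that decompose in some order, in every order, and in every order with the same operator. They observed that the useful models of the second class belong to the third. We show that this is forced, once boundedly many hidden states are allowed.

First, a CPT with entries bounded away from zero that can be divorced in every order is exactly a causal independence model, whose operator may be noisy. Second, every CPT that can be divorced in every order is uniformly approximated by boundedly many noisy-OR gates and modular counters. Third, the counters are unnecessary when the CPT has bounded variation, as it does when binary causes always reinforce or always undermine each other.

The closest earlier result is due to Szegedy [7]: Boolean functions with bounded communication complexity under every partition are computed by programs over finite commutative monoids. Our results are probabilistic counterparts. The corresponding question for signed tables is studied for any-order and commutative branching programs [8], [9]. Tensors of small rank across every partition are studied in [10] and, mainly under translation invariance, in [11]. Rank alone does not yield a probabilistic model. Section VIII gives a CPT that is a sum of three products and is far from every causal independence model of bounded size.

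Section II gives definitions, and Section III states the theorems. Section IV derives a normal form from rank, and Section V adds nonnegativity. The approximation theorems are proved in Section VI and the exact theorem in Section VII. Section VIII shows what cannot be improved. Proofs of lemmas are in the Supplementary Materials.

## II. Background on Local Models

An effect $e$ has causes $c_1,\dots,c_n$ with finite domains. We write $x$ for a configuration of the causes and $x_S$ for its restriction to $S\subseteq\{1,\dots,n\}$. For a function $f$ of $x$, let $\|f\|=\max_x|f(x)|$. The *cut rank* of $f$ is the largest rank, over all $S$, of the matrix of $f$ with rows $x_S$ and columns $x_{S^c}$.

*Definition 1:* A *chain of width $r$* for $f$ in the order $\sigma$ is an expression
$$f(x)=p^{\top}M_1(x_{\sigma(1)})\cdots M_n(x_{\sigma(n)})\,p',$$
with nonnegative $r$-vectors $p,p'$ and nonnegative $r\times r$ matrices. A CPT is *$r$-divorceable* if $e$ has at most $r$ values and each function $P(e=j\mid\cdot)$ has a chain of width $r$ in every order.

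A BN segment that absorbs the causes one at a time into $r$-valued hidden variables gives such chains. Chains for different orders may be unrelated. Chains in every order imply cut rank at most $r$.

*Definition 2:* A *causal independence model* (CIM) has a finite set $M$ of states and a bilinear, commutative, associative operator $*$ on $\mathbb R^M$, such that the product of two states is a distribution on $M$. Each value $v$ of $c_i$ has a *contribution* $\mu_i(v)$, a distribution on $M$. With
$$\mu(x)=\mu_1(x_1)*\cdots*\mu_n(x_n),$$
the CPT is $P(e\mid x)=\sum_s\mu_s(x)h(e\mid s)$ for some CPT $h$. The CIM is *classical* if the product of two states is a state.

A CIM with $K$ states has chains of width $K$ in every order. It can also be divorced along every binary tree, with the same table at each merge.

*Definition 3:* A *noisy-OR gate* is a binary variable that is off with probability $\prod_ip_i(x_i)$, where $p_i(v)\in[0,1]$ is arbitrary. A *counter* is a variable $\sum_im_i(x_i)\bmod Q$. In a *two-layer model*, $e$ depends on the causes only through gates of these two kinds, which are independent given the causes.

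A two-layer model is a classical CIM whose state lists the values of the gates.

## III. Divorcing in Every Order: Motivation & Overview

Theorem 1 shows that, for positive CPTs, freedom of order implies causal independence.

**Theorem 1:** For all $r$ and $\eta>0$ there is $K(r,\eta)$ such that every $r$-divorceable CPT with all entries at least $\eta$ is exactly a CIM with at most $K(r,\eta)$ states.

A CPT with zeros is covered after mixing in an arbitrarily small uniform leak, which raises $r$ by one. Theorem 2 needs no leak, and identifies the mechanisms involved.

**Theorem 2:** For every $r$ there is $K(r)$ with the following property. For every $r$-divorceable CPT $P$ and $\varepsilon\in(0,1)$, there is a two-layer model $P'$ with at most $K(r)\varepsilon^{-3}$ gates, and moduli at most $K(r)$, such that
$$\textstyle\sum_e|P(e\mid x)-P'(e\mid x)|\le\varepsilon\quad\text{for every }x.$$

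Suppose next that the domain of each cause is totally ordered. The *variation* of $f$ is the maximum of $\sum_t|f(x^{t+1})-f(x^t)|$ over coordinatewise increasing sequences. If each $P(e\ge j\mid\cdot)$ is monotone, each $P(e=j\mid\cdot)$ has variation at most 2. If adding a binary cause to a nonempty active set always undermines, the variation is at most 4.

**Theorem 3:** Suppose that $e$ has at most $r$ values, and each $P(e=j\mid\cdot)$ has cut rank at most $r$ and variation at most $r$. Then the conclusion of Theorem 2 holds with noisy-OR gates alone.

The proofs have three stages. Cut rank expresses a CPT through products in a commutative algebra, and we make these products bounded. They may still rotate in the complex plane. Nonnegativity confines the rotation to roots of unity, up to errors paid for by decay. Roots of unity give counters, and decay gives noisy-OR gates. Finally, a representation theorem for ordered rings turns a bounded signed output into a CPT.

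Through Section VI, $d=r^2$, and $K$ denotes a constant depending only on $r$, which may change between occurrences. Logarithms written $\log$ have base 2.

## IV. Normal Form for Small Cut Rank

In this section, algebras are commutative and unital over $\mathbb C$, with dimension at most $d$. A *character* is a homomorphism to $\mathbb C$. The *spectrum* of an element is its set of character values. We use two standard facts.

- **(F1)** An algebra of dimension $d'$ has a list of characters $\psi_1,\dots,\psi_{d'}$, from a composition series, such that $b_1\cdots b_{d'}=0$ whenever $\psi_j(b_j)=0$ for all $j$.
- **(F2)** In a normed algebra, if $\|b\|\le A$ and the spectrum of $b$ has modulus at least $s>0$, then $\|b^{-1}\|$ is bounded in terms of $d,A,s$. This follows from Cayley–Hamilton.

Given algebra elements $a_i(v)$, write $a_S(x)=\prod_{i\in S}a_i(x_i)$, and write $a(x)$ for the full product. A *form* is a function $\lambda(a(x))$ with $\lambda$ linear, such that for each $i$ no character vanishes on all $a_i(v)$. It has cut rank at most $d$. It is *$H$-based* if some configuration $u$ has $a_i(u_i)=1$ for all $i$, and $|\psi(a_S(x))|\le H$ for all $\psi,S,x$.

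A *test* with scope $S$ is a formal complex combination $\pi=\sum_k\zeta_k[x^k]$ of configurations of $S$. We put
$$\pi f=\sum_k\zeta_kf(x^k,\cdot),\qquad a(\pi)=\sum_k\zeta_ka_S(x^k).$$
The scope may be empty. Tests with disjoint scopes multiply.

A function $g$ of some of the variables of $f$ is *subordinate* to $f$ if its variables can be divided into at most $K$ *parts*, such that $\|\pi g\|\le K\|\pi f\|$ whenever the scope of $\pi$ lies in one part. Restrictions of $f$ are subordinate to $f$. By refining the parts, subordination is transitive and is preserved under differences.

We say that $f$ *splits into* functions of a given kind if it is a sum of at most $K$ terms
$$g(x_Z)\prod_{i\notin Z}o_i(x_i),\tag{1}$$
where $g$ is of that kind, $|o_i|\le1$, and at most $K$ variables lie outside $Z$.

Lemma 1 allows a few variables to be fixed.

*Lemma 1:* If $f$ has cut rank at most $d$ and $|E|\le K$, then $f$ splits into restrictions that fix the variables in $E$.

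Lemma 2 introduces the algebra. Its proof is in the spirit of the matrix parametrization in [10].

*Lemma 2:* A function $f$ of cut rank at most $r$ splits into forms that are restrictions of $f$.

Lemma 3 shows that a based form is controlled by few blocks of variables at a time.

*Lemma 3:* Partition the variables of an $H$-based form into $m$ blocks. Each $a(x)$ is a combination of products $a_S(x)$, where $S$ is a union of fewer than $d$ blocks, with coefficients of total modulus at most $(2H)^{dm}$.

Coefficients in a form may be large and may cancel. Lemmas 4 and 5 remove this cancellation.

*Lemma 4:* Every form $f$ splits into $K$-based forms subordinate to $f$.

*Definition 4:* A *normal term* of $f$ is a function $\varphi(a_Z(x))$, with $\varphi$ linear on an algebra that has a submultiplicative norm with $\|1\|=1$, such that:

- **(N1)** $a_i(u_i)=1$ for some configuration $u$, and $\|a_S(x)\|\le H$ for all $S\subseteq Z$ and $x$.
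- **(N2)** $Z$ has at most $K$ parts, and the functional $b\mapsto\varphi(a(\pi)b)$ has norm at most $K\|\pi f\|$ whenever the scope of $\pi$ lies in one part.
- **(N3)** Any two characters differ by at most $\delta$ in the dual norm.

*Lemma 5:* Every $K$-based form $f$ splits into functions satisfying (N1) and (N2), with $H$ depending only on $r$.

Theorem 4 collects these steps.

**Theorem 4:** There is $H=H(r)$ such that, for every $\delta\in(0,1)$, every $f$ of cut rank at most $r$ splits into normal terms of $f$. Here $K$ may also depend on $\delta$.

*Proof:* Lemmas 2, 4 and 5 give (N1) and (N2). Join two characters if their distance is at most $\delta/d$, and call the connected components *clusters*. We bound the idempotent of each cluster.

For each pair $\psi,\psi'$ in different clusters, choose a unit vector $b_l$ with $|(\psi-\psi')(b_l)|>\delta/d$. Let $b=d^{-2}\sum_lt_lb_l$, with independent $t_l$ uniform in the unit disc. A given pair has $|(\psi-\psi')(b)|<\delta/d^4$ with probability at most $d^{-2}$. There are fewer than $d^2$ pairs, so some $b$ with $\|b\|\le1$ separates all of them by $\delta/d^4$.

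Take discs of radius $\delta/(3d^4)$ about the values of one cluster at $b$. Its idempotent $\iota$ is the Cauchy integral of $(z-b)^{-1}$ along the boundary of their union. By (F2), $\|\iota\|\le K$.

Write $\varphi$ as the sum of the functionals $\varphi(\iota\,\cdot)$. Regard each as a functional on the quotient by $1-\iota$, with the quotient norm. Then (N1) holds with the same $H$, (N2) loses a factor $\|\iota\|$, and (N3) holds. □

## V. Confining Rotation to Roots of Unity

### A. Expansion of a Normal Term

Let $0\le f\le1$ have cut rank at most $r$. Consider one nonzero term (1) from Theorem 4, and put $\beta=\|\varphi\|$. By (N2) with empty scope, $\beta\le K$. Fix a character $\psi$ and write
$$\chi_i(v)=\psi(a_i(v)),\qquad N_i(v)=a_i(v)-\chi_i(v).$$

When $x$ is fixed, we omit the arguments $x_i$ and write $\chi_T=\prod_{i\in T}\chi_i$. The *weight* of $i\in Z$ is $w_i=|\log|\chi_i||$, and $w(T)=\sum_{i\in T}w_i$. A variable of $Z$ is *light* if $w_i\le2$. From now on $S$ denotes the set of light variables for $x$.

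Lemma 6 bounds the nonscalar parts by the weights.

*Lemma 6:* There is $H_1$, depending on $r$ but not on $\delta$, such that if $\delta\le1/(80H)$, then $\sum_{i\in T}\|N_i\|\le H_1(1+w(T))$ for all $T\subseteq S$.

Put $\rho=1/(32d(H+H_1))$. Choose an Auerbach basis $(b_s)$ of $\ker\psi$, that is, unit vectors whose coordinate functionals have norm 1. Let $y_s=b_s/\rho$, padded with zeros to $d$ elements. Then
$$N_i=\sum_s\nu_{is}y_s,\qquad|\nu_{is}|\le\rho\|N_i\|.$$

The spectrum of $y_s$ has modulus at most $\delta/\rho$. We now fix $\delta=\delta(r)$ so small that $\delta H(1+H_1)\le1/100$, and that Cayley–Hamilton gives
$$y_s^d=\sum_{j<d}c_{sj}y_s^j,\qquad\sum_j|c_{sj}|\le2^{-d}.\tag{2}$$
By induction on $j$, $\|y_s^j\|\le K2^{-j}$.

For $i\notin Z$, put $\chi_i=o_i$ and $\nu_{is}=0$. Define polynomials in $z=(z_1,\dots,z_d)$ by
$$F(z;x)=\prod_{i=1}^n\Big(\chi_i(x_i)+\sum_s\nu_{is}(x_i)z_s\Big)=\sum_\alpha F_\alpha(x)z^\alpha.\tag{3}$$
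The term (1) equals $\sum_\alpha\varphi(y^\alpha)F_\alpha(x)$, and $|\varphi(y^\alpha)|\le K\beta2^{-|\alpha|}$.

Lemma 7 shows that the *masses* $m_i=|\chi_i|+2\sum_s|\nu_{is}|$ have a bounded product, with room to spare.

*Lemma 7:* For every $x$ and all $\epsilon_1,\dots,\epsilon_n\in[0,1]$,
$$\prod_im_i2^{\epsilon_i}\le K\,2^{\sum_{i\in S}\epsilon_i-w(S)/2}.$$

### B. Use of Nonnegativity

A *probe* with separation $\theta>0$ is a test $(r^2+1)^{-1}\sum_{k=0}^{r^2}\zeta_k[x^k]$, where the $\zeta_k$ have modulus 1 and pairwise angular distance at least $\theta$.

Lemma 8 shows that a nonnegative chain cannot follow repeated probes. It is a time-varying analogue of the restrictions on eigenvalues of nonnegative matrices near the unit circle [12].

*Lemma 8:* Let $0\le f\le1$ have chains of width $r$ in every order. If $\pi$ is a product of $B$ probes with separation $\theta$ and disjoint scopes, then
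$$\|\pi f\|\le\tau^B,\qquad\tau=1-\frac{1-\cos(\theta/2)}{r^2+1}.$$

Let $q=(r^2)!$. Let $s_i$ be the distance from $q\arg(\chi_i)/(2\pi)$ to the nearest integer, with $\arg0=0$. Lemma 9 bounds the total deviation from $q$th roots of unity.

*Lemma 9:* Under the hypothesis of Lemma 8, every $x$ satisfies
$$\sum_{i\in S}s_i\le K\big(1+w(S)+\log(K/\beta)\big).$$

For $Q\ge4$, let $\omega=\exp(2\pi\mathrm i/Q)$. Let $|z|_Q$ be the least total weight of a nonnegative combination of powers of $\omega$ that equals $z$. Its unit ball is the regular $Q$-gon, and $|z|\le|z|_Q\le2|z|$.

*Definition 5:* A function $\sum_\alpha\varphi_\alpha F_\alpha(x)$, with $F$ as in (3), is *elementary* if:

- $|\chi_i(v)|_Q+2\sum_s|\nu_{is}(v)|\le1$ for all $i,v$;
- $|\varphi_\alpha|\le K2^{-|\alpha|}$ for all $\alpha$;
- in each coordinate $s$, the array $\varphi_\alpha$ satisfies a recurrence with characteristic polynomial $Y^d-\sum_{j<d}c_{sj}Y^j$, where $\sum_j|c_{sj}|\le1/2$.

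Theorem 5 is the common source of Theorems 1 and 2.

**Theorem 5:** There is $Q=Q(r)$ such that every $f$ with $0\le f\le1$ and chains of width $r$ in every order is a sum of at most $K$ elementary functions.

*Proof:* Consider one term, and take $Q$ to be a large multiple of $q$. If $\chi_i$ has angular distance $b$ from the nearest power of $\omega$, then $b\le2\pi s_i$, and
$$|\chi_i|_Q=|\chi_i|\big(\cos b+\sin b\,\tan(\pi/Q)\big)\le|\chi_i|\,2^{52s_i/Q}.$$
Put $\epsilon_i=52s_i/Q$. By Lemma 9, a sufficiently large $Q(r)$ makes $\epsilon_i\le1$ and
$$\sum_{i\in S}\epsilon_i\le\tfrac12\big(1+w(S)+\log(K/\beta)\big).$$

Let $\gamma_i=\max_v\big(|\chi_i(v)|_Q+2\sum_s|\nu_{is}(v)|\big)$. Lemma 7, applied to a configuration attaining these maxima, gives $\prod_i\gamma_i\le K\beta^{-1/2}$. Divide the $i$th factor of (3) by $\gamma_i$, and put $\varphi_\alpha=\varphi(y^\alpha)\prod_i\gamma_i$. Then $|\varphi_\alpha|\le K\beta^{1/2}2^{-|\alpha|}$, and (2) gives the recurrences. □

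## VI. Reduction to Noisy-OR Gates and Counters

Lemma 10 converts products of complex factors into gates. A zero factor is written with $a=\infty$ and $b=0$.

*Lemma 10:*

(a) There is $\kappa(Q)\in(0,1]$ such that every point of the $Q$-gon equals $\omega^m\exp(-a+\mathrm ib)$ with $|b|\le\pi/Q$ and $\kappa|b|\le a$.

(b) Let $0<\kappa\le1$ and $\kappa|b_i(v)|\le a_i(v)$ for all $i,v$. Then $\prod_i\exp(-a_i(x_i)+\mathrm ib_i(x_i))$ can be estimated from $2m$ noisy-OR gates with expected error $O(1/(\kappa\sqrt m))$, for every $x$.

*Proof of Theorem 2:* Consider an elementary summand of $P(e=j\mid\cdot)$. Let $z$ range over the $d$-tuples of $\ell$th roots of unity, and put $G(z)=\sum_{\alpha\in\{0,\dots,\ell-1\}^d}\varphi_\alpha z^{-\alpha}$. Then $|G(z)|\le K$, and
$$\ell^{-d}\sum_zG(z)F(z;x)=\sum_\alpha\varphi_{\alpha\bmod\ell}\,F_\alpha(x).\tag{4}$$
Since $\sum_\alpha2^{|\alpha|}|F_\alpha(x)|\le\prod_im_i\le K$, the right side differs from the summand by at most $K2^{-\ell}$.

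Every factor of $F(z;x)$ lies in the $Q$-gon. By Lemma 10, one counter and $2m$ noisy-OR gates estimate $F(z;x)$ with expected error $K/\sqrt m$. Take $\ell=\lceil\log(K/\varepsilon)\rceil$ and $m=\lceil K\varepsilon^{-2}\rceil$. The real parts of the resulting estimates give the vector $P(\cdot\mid x)$ with expected $\ell_1$ error at most $\varepsilon/2$.

Let $e$ be drawn from a probability vector nearest to this estimate in $\ell_1$. The error at most doubles. The number of gates is at most $K\ell^d(2m+1)\le K\varepsilon^{-3}$. □

For bounded variation, Lemma 11 replaces Lemma 9. It does not use nonnegative chains.

*Lemma 11:* If $0\le f\le1$ has cut rank and variation at most $r$, every normal term and every $x$ satisfy
$$\sum_{i\in S}\big(|\chi_i-1|+\|N_i\|\big)\le K(1+w(S))/\beta.$$

*Proof of Theorem 3:* Apply (4) to each term of Section V-A, with $\varphi_\alpha=\varphi(y^\alpha)$. Lemma 7 gives the same error bound, and now $|G(z)|\le K\beta$.

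Fix $z$, and let $\xi_i(v)$ be the factors of $F(z;\cdot)$. For $i\in Z$,
$$|\arg\xi_i|\le\pi|\xi_i-1|\le\pi\big(|\chi_i-1|+\|N_i\|\big).$$
By Lemma 11, there is $\kappa=\beta/K$ such that $\epsilon_i=2\kappa|\arg\xi_i|$ satisfies $\epsilon_i\le1$ and $\sum_{i\in S}\epsilon_i\le(1+w(S))/2$ for every $x$.

Put $\gamma_i=\max_vm_i(v)\exp(\kappa|\arg\xi_i(v)|)$. Lemma 7 gives $\prod_i\gamma_i\le K$, and the factors $\xi_i/\gamma_i$ satisfy the hypothesis of Lemma 10(b). Hence $2m$ noisy-OR gates estimate $G(z)F(z;x)$ with expected error $K\beta/(\kappa\sqrt m)\le K/\sqrt m$. We finish as in Theorem 2. □

## VII. Exact Causal Independence

### A. Models with Signed Output

A *model* is a CIM without its final CPT. A *readout* is a function $h$ from its states to $\mathbb C$, and it *represents* $\sum_sh(s)\mu_s(x)$. Running two models independently gives a model, on which sums and products of readouts represent sums and products of functions.

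Lemma 12 represents elementary functions exactly.

*Lemma 12:* For each elementary $g$ and $\ell\ge1$, there is a model with at most $Q(\ell+d)^d+1$ states with the following readouts. Each $F_\alpha$ with $\max_s\alpha_s<\ell$ has a readout bounded by 1. The remainder $g-\sum_{\max\alpha_s<\ell}\varphi_\alpha F_\alpha$ has a readout bounded by $K2^{-\ell}$.

Thus an $r$-divorceable CPT has a bounded model with a bounded, but possibly signed, readout. It remains to make the readout a CPT.

### B. Removing the Signs

Fix $r$, $\eta$ and the domain of $e$. To get uniform bounds, we treat all CPTs in Theorem 1 together. Let $X$ be the disjoint union of their configuration spaces, which we call *components*.

Let $\mathcal A$ be the algebra of functions on $X$ that are represented on each component, with numbers of states and readouts bounded independently of the component. Let $\mathcal P\subseteq\mathcal A$ consist of those that admit such representations with nonnegative readouts. We use the following theorem of Krivine [15], [16, Ch. 5].

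> Let $\mathcal P$ be a subset of a commutative $\mathbb Q$-algebra that contains the nonnegative rationals and is closed under sums and products. Suppose that for each element $g$, some integer $N$ has $N-g\in\mathcal P$. If $\Phi(g)>0$ for every ring homomorphism $\Phi$ to $\mathbb R$ that is nonnegative on $\mathcal P$, then $g\in\mathcal P$.

The real functions in $\mathcal A$ satisfy these hypotheses. Call such a $\Phi$ a *positive homomorphism*, and extend it complex-linearly to $\mathcal A$. Then $|\Phi(g)|$ is at most any uniform bound on readouts for $g$.

Evaluation at a point of $X$ is a positive homomorphism. Lemmas 13 and 14 show that the others give no new values to our CPTs. A *noisy-OR product* is a function on $X$ that has the form $\prod_ip_i(x_i)$, with $p_i(v)\in[0,1]$, on each component. A counter on $X$ has the same modulus on all components.

*Lemma 13:* For every positive homomorphism $\Phi$, some pointwise limit $\Phi'$ of evaluations agrees with $\Phi$ on all noisy-OR products and all functions of a counter.

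*Lemma 14:* Two positive homomorphisms that agree on these functions agree on every function that is elementary on each component, with the same constants.

*Proof of Theorem 1:* Let $f_j$ be the function $P(e=j\mid\cdot)$ on $X$. By Theorem 5 and Lemma 12, $f_j\in\mathcal A$. By Lemmas 13 and 14, every positive homomorphism satisfies $\Phi(f_j)=\Phi'(f_j)\ge\eta$. Hence $f_j-\eta/2\in\mathcal P$.

Run the resulting models for all $j$ together. On each component, $f_j(x)=l_j(\mu(x))$, where $l_j$ is linear with coefficients at least $\eta/2$. The coefficients and the number of states are uniformly bounded. So $\sigma=\sum_jl_j$ lies in a fixed interval $[\eta/2,A]$ on the whole simplex of distributions, and $\sigma(\mu(x))=1$.

Choose a polynomial $U$ with $U(1)=1$ that closely approximates $1/\sigma$ on this interval. If $e$ has $k$ values, put
$$p_j=l_j\,U(\sigma)+\big(1-\sigma U(\sigma)\big)/k.$$
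These polynomials sum identically to 1 and satisfy $p_j(\mu(x))=f_j(x)$. For a close enough approximation, they are at least some $c>0$ on the simplex. Their degrees and coefficients, and $c$, are uniform over components.

The last step is the polynomial Bernoulli factory (compare [18]). Run $m$ independent copies of the model. In $p_j$, replace each monomial $\mu_{s_1}\cdots\mu_{s_t}$ by the fraction of ordered $t$-tuples of distinct copies that are in states $s_1,\dots,s_t$. This gives readouts $h_j$ that represent $f_j$ exactly and sum to 1.

Each $h_j$ differs by $O(1/m)$ from the value of $p_j$ at the empirical distribution of the copies. For a uniform large $m$, all $h_j$ are therefore positive, and they form a CPT. □

## VIII. Limits of the Characterization

All variables in this section are binary, and $|x|$ counts active causes. We describe each CPT by $f(x)=P(e\text{ active}\mid x)$.

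**Counters are needed in Theorem 2.** Parity is 2-divorceable. A two-layer model with $m$ noisy-OR gates and no counters is a combination of $2^m$ noisy-OR products, with coefficients at most $2^m$ in modulus. Each product has correlation at most $2^{-n}$ with $(-1)^{|x|}$. Approximating parity within $1/4$ thus requires $m\ge n/2-1$.

**Nonnegativity is needed in Theorems 1 and 2.** The function $f(x)=\frac12+\frac14\cos|x|$ is a sum of three complex products, so it has cut rank at most 3. Let $g$ come from a CIM with $m$ states. On each of $B$ blocks of $m^2$ causes, use the probe that activates $k=0,\dots,m^2$ causes with $\zeta_k=\exp(-\mathrm ik)$.

As $B\to\infty$, Lemma 8 gives $\|\pi g\|\to0$, while direct calculation gives $\|\pi f\|\to1/8$. For fixed $m$, therefore, $\|f-g\|\ge1/8-o(1)$ as $n\to\infty$.

**One order is not enough.** Consider the NAT in which $k$ dual gates feed a direct gate. Dual gate $j$ has causes $a_j,b_j,l_j$, with single-causal probabilities $1,1,1/2$. Trans-causalization gives a chain of width at most 9 when the causes are read gate by gate.

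With all $l_j$ active, $f=2^{-t}$, where $t$ counts the gates in which $a_j$ and $b_j$ are both inactive. Any two configurations of the $a_j$ give values $1$ and $1/2$ under some configuration of the $b_j$. In a CIM within $1/8$ of $f$, their $2^k$ combined contributions are pairwise at least $1/2$ apart in $\ell_1$. With $m$ states, a volume bound gives $2^k\le5^m$, so $m\ge k/3$.

**The operator in Theorem 1 must be allowed to be noisy.** For $1/2<b<1$, let
$$f(x)=\frac14+\frac{b^k-2^{-k}}{4b-2},\qquad k=|x|.$$
This CPT is 3-divorceable, with entries at least $1/4$. Its chain starts in state 1. Each active cause moves state 1 to 2 with probability $1/2$, and state 2 to 3 with probability $1-b$. The output is $3/4$ in state 2 and $1/4$ otherwise.

Suppose that classical CIMs with at most $m$ states give $f$ for all $n$. Pass to a fixed semigroup, adjoin an identity, and take many causes whose contributions approach a common pair $\mu_0,\mu_1$. Keeping the other causes inactive, we get $f=\lambda_N(\mu_0^{N-k}\mu_1^k)$ for all $k\le N$, where $\lambda_N$ is bounded by 1 on states.

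Split the semigroup algebra by the idempotents $\iota_\psi$ of its characters. Powers of $\mu_0$ are bounded. Hence $\mu_0$ is scalar on summands with $|\psi(\mu_0)|=1$, and its powers tend to zero on the others. Letting $N\to\infty$ along a subsequence gives
$$f=\sum_{|\psi(\mu_0)|=1}\zeta_\psi\,\lambda\big(\iota_\psi(\mu_1/\psi(\mu_0))^k\big),\qquad|\zeta_\psi|=1.$$
The coefficient of $2^{-k}$ in this exponential polynomial has modulus at most $\sum_\psi\|\iota_\psi\|_1$, which is bounded in terms of $m$. It also has modulus $1/(4b-2)$. So no single $m$ works as $b\to1/2$.

## IX. Discussion and Conclusion

### A. Discussion on Representational Issues

The NAT example locates the cost of recursive reinforcing and undermining. Such models have small segments in suitable orders, yet can be far from every small CIM. By Theorem 2, no different construction can give them bounded chains in all orders. More generally, a family of local models that stays away from all bounded two-layer models must give up some orders.

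Our results concern existence. The constants in Theorems 2 and 3 are very large, and the state space of a two-layer model is exponential in its number of gates. Krivine's theorem gives no explicit bound in Theorem 1. We have not settled whether the dependence on $\eta$ can be removed, or whether chains that only approximate the CPT suffice for Theorem 2.

### B. Conclusion

For CPTs bounded away from zero, divorcing in every order and causal independence with a noisy operator are equivalent, up to a change in the number of hidden states that does not depend on the number of causes. Up to uniform error, all CPTs that can be divorced in every order are generated by noisy-OR gates and counters. Under bounded variation, noisy-OR alone generates them.

## Supplementary Materials

### Proof of Lemma 1

The slices obtained by fixing $x_i$ span a space of dimension at most $d$. Choose among them a basis of maximal volume. By Cramer's rule, every slice has coordinates of modulus at most 1. These coordinates, as functions of $x_i$, are the factors $o_i$. Restriction does not increase cut rank, so we repeat for each $i\in E$. □

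### Proof of Lemma 2

Assume $f\ne0$, and let the cut $(S,T)$ attain its cut rank $r_0$. To *contract* variable $i$ with a vector $p_i$ is to sum over $x_i$ with weights $p_i(x_i)$.

For $A\subseteq S$, let $W_A(p)$ be the span of the functions of $x_T$ obtained by contracting $S\setminus A$ with $p$ and fixing $x_A$. On a nonempty open set of $p$, all these spaces have maximal dimension. Suppose that no $i\in S\setminus A$ increases the dimension of $W_A$ there. Then $W_A(p)=W_{A\cup\{i\}}(p)$ does not depend on $p_i$, for any such $i$. So $W_A(p)$ is constant on a product of open balls. By multilinearity, it has dimension $r_0$.

Greedy selection therefore gives $A$ with $|A|\le r$ such that contracting $S\setminus A$ preserves the rank. Do the same on $T$ to get $B$. Let $Z$ be the remaining variables, and let $G(v)$ be the matrix with rows $x_A$ and columns $x_B$ obtained by contracting $Z$ with $v$. Then $G(p)$ has an invertible $r_0\times r_0$ submatrix $G_0$, on rows $I$ and columns $J$.

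Divide $Z$ into two sets, with vectors $v_1,v_2$. The matrix with rows $(x_A,v_1)$ and columns $(x_B,v_2)$ has rank at most $r_0$ and contains $G_0$. Hence
$$G(v_1,v_2)=G(v_1,p)[\cdot,J]\;G_0^{-1}\;G(p,v_2)[I,\cdot].$$
Put $L(v)=G_0^{-1}G(v)[I,J]$. Taking each of the two sets empty in turn shows that $G(v)$ is a linear function of $L(v)$. The identity also gives $L(v_1,v_2)=L(v_1,p)L(p,v_2)$ for every division.

Let $a_i(v)$ be the value of $L$ with variable $i$ fixed to $v$ and the others contracted with $p$. Then $L(x_Z)=\prod_ia_i(x_i)$, matrices of distinct variables commute, and $\sum_vp_i(v)a_i(v)=1$.

From each variable whose own matrices do not commute, choose a noncommuting pair. The first members of these pairs are linearly independent, as commutators with the second members show. So there are at most $r^2$ such variables. Fix them, together with $A$ and $B$, by Lemma 1. The remaining matrices generate a commutative algebra of dimension at most $d$, and each restriction is a form. □

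### Proof of Lemma 3

Consider a product of at least $d$ block products $b_j$. Apply (F1) to the elements $b_j-\psi_j(b_j)$. This replaces the product by products over fewer blocks, with total coefficient at most $(2H)^d$. At most $m$ rounds are needed. □

### Proof of Lemma 4

We use induction on the dimension of the algebra $R$, which is a direct sum of local algebras, one per character. Rescale each $a_i$ on each summand, compensating in $\lambda$, so that $\max_v|\psi(a_i(v))|=1$ for all $\psi,i$. Let $u^\psi$ attain these maxima for $\psi$. Fix one of these configurations as $u$, and put
$$t_i(\psi)=1-|\psi(a_i(u_i))|,\qquad t(\psi)=\sum_it_i(\psi).$$

For $L\ge1$, let $\Gamma=(2\cdot4^L)^{d(d^2+1)}$. Choose $W\ge1$ such that $\theta=(1+2^{-W})^d-1\le1/(2\Gamma)$, and put $L^+=2dL+2d^2(W+1)$. Iterating $L\mapsto L^+$ from 1 gives $d$ disjoint intervals $(L,L^+]$. One character has $t(\psi)=0$, so one of the intervals contains no $t(\psi)$. Fix it. Call $\psi$ *near* if $t(\psi)\le L$, and *far* otherwise.

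At most $2dL$ variables have $t_i(\psi)>1/2$ for some near $\psi$. Fix them by Lemma 1, and call the restriction $f$ again. Write $R=R'\oplus R''$ and $f=f'+f''$ according to near and far characters. Dividing by $a_i(u_i)$ in $R'$ makes $f'$ a $4^L$-based form. It suffices to show that $f'$ is subordinate to $f$. Then so is $f''$, and induction applies to $R''$.

Let $\psi_1,\dots,\psi_{d''}$ be the list (F1) for $R''$. For each $j$, we demand $2d$ blocks with $\sum t_i(\psi_j)\ge W$, all blocks being disjoint. Scan the variables, and close a block as soon as it meets an open demand. Each block uses at most $W+1$ of the total for any open demand. Every far character has a remaining total of at least $2d^2(W+1)$, so all demands are met.

Divide the variables into two parts, each containing $d$ blocks for every $j$. Let $\pi$ have its scope in one part, and put $g=\pi f$ and $g'=\pi f'$. Partition their variables into the blocks of the other part and one remainder. By Lemma 3, $\|g'\|\le\Gamma|g'(y)|$ for some $y$ that equals $u$ outside fewer than $d$ blocks.

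For each $j$, choose one of its blocks $S_j$ on which $y=u$. On $S_j$, use the test
$$[u]-c_j[u^{\psi_j}],\qquad c_j=\frac{\psi_j(a_{S_j}(u))}{\psi_j(a_{S_j}(u^{\psi_j}))},\qquad|c_j|\le2^{-W}.$$
By (F1), the product of these tests vanishes on $R''$, so it has the same effect on $g$ and $g'$. Evaluating at $y$ on the other variables gives
$$|g'(y)|\le(1+\theta)\|g\|+\theta\|g'\|.$$
Hence $\|g'\|\le3\Gamma\|g\|$. □

### Proof of Lemma 5

Let $C_S$ be the absolutely convex hull of the products $a_S(x)$, and let $C$ be the hull for all variables. Since $a_i(u_i)=1$, these sets increase with $S$. Put $m=3d^2$, let $\Gamma$ be the bound in Lemma 3 for $m$ blocks, and put $A=d\Gamma$. Call $S$ *full* if $C\subseteq A\,C_S$.

In any partition into $m$ blocks, some union of $d^2$ blocks is full. To see this, choose a basis of maximal volume among the products over fewer than $d$ blocks. It involves at most $d^2$ blocks. Cramer's rule and Lemma 3 give the inclusion.

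Assign the variables to blocks independently and uniformly. By symmetry, the first $d^2$ blocks have a full union with probability at least $2^{-m}$. This union contains each variable independently with probability $1/3$.

We use Frankl's bound [13], which also follows from the weighted complete intersection theorem [14]. It states that if any two members of a family, equal or not, share at least $t$ elements, then such a random set belongs to the family with probability at most $2^{-t}$. Hence there are full sets $S_1,S_2$ with $|S_1\cap S_2|\le m$.

Let $E=S_1\cap S_2$ and $Z=E^c$. Divide $Z$ into the parts $Z_1=S_1^c$ and $Z_2=S_1\setminus S_2$, so that $Z_j$ is disjoint from $S_j$. For $T\subseteq Z_j$,
$$a_T(x)\,C\subseteq A\,a_T(x)\,C_{S_j}\subseteq A\,C.$$
Norm the span of $C$ with unit ball $C$. The $a_i(v)$ with $i\in Z$ act on it by multiplication. Give the algebra that they generate the operator norm. Then (N1) holds with $H=A^2$.

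Fix $E$ by Lemma 1. The restriction to $x_E$ has functional $\varphi(b)=\lambda(b\,a_E(x))$, where $a_E(x)\in C$. If $\pi$ has its scope in $Z_j$, then
$$\|\varphi(a(\pi)\,\cdot)\|\le\sup_{c\in C}|\lambda(a(\pi)c)|\le A\sup_{c\in C_{S_j}}|\lambda(a(\pi)c)|\le A\|\pi f\|.\qquad□$$

### Proof of Lemma 6

The set $T$ can be cut into at most $1+w(T)$ sets of weight at most 3. So assume $w(T)\le3$.

For $T'\subseteq T$, the element $b_{T'}=a_{T'}(x)/\chi_{T'}$ has norm at most $8H$. By (N3), its spectrum is within $1/10$ of 1. Cauchy's formula on $|z-1|=1/2$ and (F2) bound its principal logarithm by some $A(d,H)$.

These logarithms are additive over disjoint sets. Thus all subset sums of the vectors $\ln b_{\{i\}}$ have norm at most $A$. Separating real and imaginary coordinates in an Auerbach basis by sign gives $\sum_i\|\ln b_{\{i\}}\|\le4dA$. Finally, $\|N_i\|\le4\exp(A)\,\|\ln b_{\{i\}}\|$. □

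### Proof of Lemma 7

For $i\in Z$, we have $m_i\le|\chi_i|+2d\rho\|N_i\|$ and $\|N_i\|\le2H$. If $|\chi_i|<1/4$, then $m_i2^{\epsilon_i}\le1$.

By (N1), the weights of the variables of $Z$ with $|\chi_i|>1$ sum to at most $\log H$. So at most $K$ variables have $|\chi_i|>4$ or lie outside $Z$, and each contributes at most $K$. For the same reason, $|\chi_S|\le H^22^{-w(S)}$.

A light variable has $m_i\le|\chi_i|\,2^{16d\rho\|N_i\|}$. By Lemma 6 and the choice of $\rho$, these exponents sum to at most $(1+w(S))/2$. □

### Proof of Lemma 8

Take a chain that reads the $B$ scopes consecutively and then the other variables. Fix the other variables and absorb them into the final vector. For $v\in\mathbb C^r$, put
$$\|v\|_b=\max_p\sum_sp_s|v_s|,$$
where $p$ ranges over the row vectors reachable after $b$ scopes. The final vector has $\|\cdot\|_B\le1$.

Let $M^k$ be the matrix for the $k$th configuration of probe $b$, and let $v'=(r^2+1)^{-1}\sum_k\zeta_kM^kv$. It suffices to prove $\|v'\|_{b-1}\le\tau\|v\|_b$.

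Choose unit complex numbers with $v_j=\phi_j|v_j|$ and $|v'_s|=\phi'_sv'_s$. For every $p$ reachable after $b-1$ scopes,
$$\sum_sp_s|v'_s|=\frac1{r^2+1}\sum_k\sum_{s,j}p_sM^k_{sj}|v_j|\,\mathrm{Re}(\phi'_s\zeta_k\phi_j).$$
For each of the $r^2$ pairs $(s,j)$, at most one $k$ has a real part above $\cos(\theta/2)$. So some $k$ has no such pair. Since $pM^k$ is reachable, that $k$ contributes at most $\cos(\theta/2)\|v\|_b$, and each other $k$ at most $\|v\|_b$. □

### Proof of Lemma 9

Write $s(T)=\sum_{i\in T}s_i$, and measure angles in full turns.

First, let $T\subseteq S$ have $s(T)\ge K_0=16qr^2+1$. We construct a probe on $T$. The residues of $q\arg\chi_i$ in $[-1/2,1/2]$ of one sign have total modulus at least $K_0/2$. Group them into bundles whose sums have modulus in $[1/8,1/2]$. To do so, use singletons for residues of modulus at least $1/8$, and group the others greedily.

There are at least $16qr^2$ bundles. Hence $r^2$ of them have phases in one arc of length $1/(16q)$. Let $t$ be one of these phases. For $1\le k\le r^2$, since $k$ divides $q$, the distance from $kt$ to the integers is at least $k/(8q)$. So any union of $k$ of these bundles has phase at least $1/(16q)$ from zero.

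The nested unions $T_0=\emptyset,T_1,\dots,T_{r^2}$ thus have pairwise separated phases. Let $x^k$ equal $x$ on $T_k$ and $u$ on $T\setminus T_k$, and put $\zeta_k=\overline{\chi_{T_k}}/|\chi_{T_k}|$. This is a probe whose constant $\tau<1$ depends only on $r$.

Next, for an integer $B$ to be chosen, call $T\subseteq S$ *twisted* if it lies in one part, $w(T)\le3$, and $s(T)\ge B(K_0+1)$. It carries $B$ such probes on disjoint scopes. Let $\pi_T$ be their product. Then $\|a(\pi_T)\|\le H$, and $\psi(a(\pi_T))$ is an average of moduli that are at least $1/8$. By (N3) and (F2), $\|a(\pi_T)^{-1}\|\le H_2$, where $H_2$ does not depend on $B$.

Choose $B$ with $H_2\tau^B\le1/2$. If one part contains $l$ disjoint twisted sets, (N2) and Lemma 8 give
$$\beta\le H_2^l\cdot K\tau^{Bl}\le K2^{-l}.$$
Hence $l\le\log(K/\beta)$.

Finally, scan the light variables of each part, closing a set when $w\ge1$ or $s\ge B(K_0+1)$. Every set has $w\le3$ and $s\le K$. At most $w(S)$ sets close for the first reason, and those that close for the second are twisted. Each part leaves at most one unfinished set. □

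### Proof of Lemma 10

(a) Let $\omega^m$ be the vertex nearest in angle. Membership in the polygon gives
$$a\ge\ln\cos(\pi/Q-|b|)-\ln\cos(\pi/Q).$$
The right side is concave in $|b|$, zero at $0$, and positive at $\pi/Q$. It is therefore at least $\kappa|b|$.

(b) Put $p=\exp(-\sum_ia_i)$ and $p'=\exp(-\sum_i(a_i+\kappa b_i)/2)$. Both are off probabilities of noisy-OR gates, and $0\le p\le p'\le1$. The product equals
$$p\,\exp\big(\mathrm i(\ln p-2\ln p')/\kappa\big),$$
taken as 0 when $p=0$. Both partial derivatives have modulus at most $2/\kappa$ on this triangle. Use $m$ copies of each gate, project the pair of empirical frequencies onto the triangle, and evaluate. □

### Proof of Lemma 11

Cut $S$ into at most $K+2w(S)$ sets $T$ with the following properties. Each lies in one part and has weight at most 3. On each, either $x_i\ge u_i$ throughout or $x_i\le u_i$ throughout. By Lemma 6, it suffices to show $\sum_{i\in T}|\chi_i-1|\le K/\beta$.

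Let $T_k$ be the first $k$ variables of $T$, and let $x^k$ equal $x$ on $T_k$ and $u$ on $T\setminus T_k$. This sequence is monotone. Choose unit $\zeta_k$ so that $\pi=\sum_k\zeta_k([x^k]-[x^{k-1}])$ has
$$\psi(a(\pi))=\Theta=\sum_k|\chi_{T_k}-\chi_{T_{k-1}}|\ge\tfrac18\sum_{i\in T}|\chi_i-1|.$$
Then $\|\pi f\|\le r$, and
$$\|a(\pi)\|\le H\sum_{i\in T}\big(|\chi_i-1|+\|N_i\|\big)\le H(8\Theta+4H_1).$$

If $\Theta\ge1$, then $a(\pi)/\Theta$ has bounded norm, and by (N3) its spectrum is within $1/2$ of 1. By (F2) and (N2), $\beta\le K/\Theta$. If $\Theta<1$, use $\beta\le K$. □

### Proof of Lemma 12

For $c\in\mathbb C$, let $\hat c$ be a polynomial in $t$ of degree below $Q$, with nonnegative coefficients summing to $|c|_Q$, whose value at $\omega$ is $c$. Take real polynomials in $t,Y_1,\dots,Y_d$ modulo
$$t^Q=1,\qquad Y_s^{\ell+d}=\sum_{j<d}\hat c_{sj}Y_s^{\ell+j}.$$
The monomials $t^aY^\alpha$ with $a<Q$ and all $\alpha_s<\ell+d$ form a basis. Since $\sum_j|c_{sj}|_Q\le1$, the product of two basis elements has nonnegative coefficients with sum at most 1.

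Use the basis elements as states, and add an absorbing state that receives the missing mass. The operator is commutative and associative because the algebra is. Let $\mu_i(v)=\hat\chi_i(v)+\sum_s\hat\nu_{is}(v)Y_s$, completed in the same way.

To represent $F_\alpha$, give $t^aY^\alpha$ the readout $\omega^a$. To represent the remainder, give $t^aY^{\alpha'}$ the readout $\omega^a\varphi_{\alpha'}$ whenever $\max_s\alpha'_s\ge\ell$. All other states have readout 0. These linear maps, defined on all polynomials, respect the relations. For the remainder, this follows from the recurrences. So they have the required values on the product of contributions. □

### Proof of Lemma 13

*Preliminaries.* The sets of components whose indicator has $\Phi$-value 1 form an ultrafilter $\mathcal U$. A bounded function that is constant on components has $\Phi$-value equal to its limit along $\mathcal U$.

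An *item* is a pair $(i,v)$ in a component. A *weighting* $w$ assigns numbers in $[0,\infty]$ to items, and $w(x)=\sum_iw_i(x_i)$. Put $\Lambda(w)=-\ln\Phi(\exp(-w))\in[0,\infty]$. Then $\Lambda$ is additive, monotone in the item values, and unaffected by changes outside a set in $\mathcal U$. Two consequences follow.

- If $c\ge0$ is bounded and constant on components, then $\Lambda(cw)\ge\Phi(c)\Lambda(w)$, with equality when $\Lambda(w)<\infty$. Here $0\cdot\infty=0$.
- If $w_i(v)$ does not depend on $v$, then $\Lambda(w)$ is the limit of $\sum_iw_i$ along $\mathcal U$.

Let $N$ be a weighting with values 0 and 1. The indicators of $N=0,\dots,N=L-1$ and $N\ge L$ are idempotents of $\mathcal A$ summing to 1, so exactly one has $\Phi$-value 1. The function $\mathbf 1[N\ge L]\exp(L-N)$ is the probability of state $Y^L$ in the model with relation $Y^{L+1}=\exp(-1)Y^L$, built as in Lemma 12. So $\Phi(\mathbf 1[N\ge L])=1$ implies $\Lambda(N)\ge L$. Consequently,
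$$\Lambda(N)<\infty\quad\Longrightarrow\quad\Phi(\mathbf 1[N=\Lambda(N)])=1.\tag{5}$$

*Fractional solutions.* Let $s^1,\dots,s^D$ be weightings with item values in $[0,1]$. Fix $\varepsilon\in(0,1)$ and $L>0$. Let $G\subseteq\mathbb R^D$ be defined by $|t_j-\Lambda(s^j)|\le\varepsilon$ when $\Lambda(s^j)$ is finite, and by $t_j\ge L$ otherwise. We claim that, on a set of components in $\mathcal U$, the convex hull of the vectors $s(x)$ meets $G$.

Suppose not. Let $t^0$ have coordinates $\Lambda(s^j)$ or $L+1$, respectively. On a set of components in $\mathcal U$, separation gives $c$ with $\|c\|_1=1$ such that $c_j\le0$ for the infinite coordinates and
$$\sum_ig_i\ge c\cdot t^0+\varepsilon,\qquad g_i=\min_vc\cdot s_i(v).$$
With superscripts $\pm$ for positive and negative parts, every item satisfies
$$\sum_jc_j^+s^j+g^-\ge\sum_jc_j^-s^j+g^+.$$
Since $g^+\le\sum_jc_j^+s^j$, the value $\Lambda(g^+)$ is finite. The lower bound on $\sum_ig_i$ then makes $\Lambda(g^-)$ finite. Let $c^*$ be the limit of $c$. Applying $\Lambda$ gives
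$$c^*\cdot t^0\ge\Lambda(g^+)-\Lambda(g^-)\ge c^*\cdot t^0+\varepsilon,$$
a contradiction.

*An actual configuration.* Take finitely many weightings $w^1,\dots,w^k$, and finitely many counters, viewed as one sum in a finite abelian group $\Gamma$. We find a point at which the counters have their values under $\Phi$, and each $\exp(-w^j)$ is arbitrarily close to its $\Phi$-value. Tychonoff's theorem then gives $\Phi'$.

Let $\bar w^j$ be $w^j$ with item values truncated at 1. Let $J=\{j:\Lambda(\bar w^j)<\infty\}$ and $w=\sum_{j\in J}\bar w^j$. For $\delta=2^{-l}$, call an item *heavy* if its $w$-value is at least $\delta$. Let $N_\delta$ count heavy items. Itemwise, $\sum_{l\ge0}2^{-l}N_{2^{-l}}\le2w$, so $\delta\Lambda(N_\delta)\to0$. Put $t=\Lambda(N_\delta)$, and choose $\delta$ so that $\delta(t+k+|\Gamma|+1)\le\varepsilon$.

Divide heavy items into finitely many types, on each of which every $\exp(-w^j)$ with $j\in J$ varies by at most $\varepsilon/(t+1)$. Consider the event that the count of each type equals its $\Lambda$-value and that the counters have their values under $\Phi$. By (5), its indicator has $\Phi$-value 1. So it contains a point $y$ in each component of a set in $\mathcal U$.

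For $j\in J$, round the heavy weights up and down within their types. The two resulting products are constant on this event and differ by at most $\varepsilon$. By monotonicity, the heavy factor of $\exp(-w^j)$ has its $\Phi$-value, and its value at $y$, between these constants.

Apply the claim to $D=k+1$ weightings: $N_\delta$, the nonheavy part of $w^j$ for $j\in J$, and $\bar w^j$ for $j\notin J$. Work in a component where both $y$ and the fractional solution exist.

By the Shapley–Folkman lemma [17], a point in the convex hull of a sum of sets in $\mathbb R^D$ is a sum of points from their hulls, all but at most $D$ of which lie in the sets. Rounding those $D$ variables gives a configuration $x$ such that:

- it has at most $t+D+1$ heavy items;
- its nonheavy sums are within $\varepsilon+D\delta$ of their $\Lambda$-values;
- $\bar w^j(x)\ge L-D$ for $j\notin J$.

Replace $x_i$ by $y_i$ wherever either item is heavy. Every list in $\Gamma$ has a sublist with the same sum and fewer than $|\Gamma|$ terms, obtained by deleting zero-sum intervals. So fewer than $|\Gamma|$ further replacements make the counters equal to those of $y$.

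The new configuration has exactly the heavy items of $y$. At most $2t+D+1+|\Gamma|$ variables were changed, so the nonheavy sums moved by $O(\varepsilon)$. For $j\notin J$, we have $\Phi(\exp(-w^j))=0$, and a large $L$ makes $\exp(-w^j)$ at most $\varepsilon$ at the new configuration. □

### Proof of Lemma 14

By Lemma 12, every positive homomorphism satisfies
$$\Phi\Big(\sum_\alpha\varphi_\alpha F_\alpha\Big)=\sum_\alpha\Phi(\varphi_\alpha)\Phi(F_\alpha),\qquad|\Phi(F_\alpha)|\le1.\tag{6}$$
Here each $\varphi_\alpha$ is bounded and constant on components. It is a linear combination of noisy-OR products, so the two homomorphisms $\Phi,\Phi'$ agree on it.

If all $|z_s|\le1/2$, then $F(z;\cdot)$ is itself elementary, with $\varphi_\alpha=z^\alpha$. So $\Phi(F(z;\cdot))$ is the power series with coefficients $\Phi(F_\alpha)$. The factors of $F(z;\cdot)$ lie in the $Q$-gon. It therefore suffices to show that $\Phi$ and $\Phi'$ agree on every product $\xi$ of such factors.

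By Lemma 10(a), after removing a function of a counter, the factors are $\exp(-a+\mathrm ib)$ with $|b|\le\pi/4$ and $\kappa|b|\le a$. Let $p=\exp(-\sum_ia_i)$. If $\Phi(p)=0$, then $|\Phi(\xi)|^2=\Phi(p^2)=0$, and likewise for $\Phi'$.

Otherwise, take an integer $L\ge4/\kappa$, and write the factors of $p^L\xi$ as $\xi'+\mathrm i\xi''$. They satisfy $|\xi''|\le\xi'$ and
$$\xi'+4|\xi''|\le\exp(-(L+1)a)(1+4a/\kappa)\le1.$$
So $\prod_i(\xi'_i+2\xi''_iz)$ is elementary for $|z|\le1/2$, and it is a noisy-OR product for real $z$ in this range. By (6), its values under $\Phi$ and $\Phi'$ are power series in $z$ that agree on a real interval. They therefore agree at $z=\mathrm i/2$, where the product is $p^L\xi$. Dividing by $\Phi(p)^L=\Phi'(p)^L$ completes the proof. □
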